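# Nonconvergence and lower complexity bounds for the adaptive nested optimization scheme with estimated Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive nested scheme minimizes a Lipschitz function on the $N$-dimensional cube by running a tree of univariate subproblems simultaneously. We study it with Piyavskij's or Strongin's characteristics, with new subproblems started at the end-points, and with the usual divided-difference estimate of the Lipschitz constant multiplied by a reliability parameter $r$. If each subproblem has its own estimate, then for every fixed $r>1$ the method fails to converge on a generic Lipschitz function and on almost all paraboloids $\sum_i(y_i-y_i^*)^2$. If one estimate is shared and recomputed at each iteration, the number of trials at coordinate accuracy $\varepsilon$ has exact order $\varepsilon^{-N/2}$ for a sharp minimum. This holds when $r$ is large, the function is not constant on the vertices, and the last coordinate of the minimizer is a non-dyadic rational. If the shared estimate may not decrease, every convergent run on a function whose minimizers are interior takes order $\varepsilon^{-N}$ trials. On a simple function covered by both bounds the classical nested scheme needs only $O(\ln^N(1/\varepsilon))$ trials. A modified estimate gives the adaptive scheme this order under the same assumptions.

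*Keywords:* Global optimization, dimensionality reduction, adaptive nested scheme, Lipschitz constant estimation, convergence, lower bounds.

*2010 MSC:* 65K05, 90C26

## 1. Introduction

We consider the problem

$$f^*=\min_{y\in P}f(y),\qquad P=[0,1]^N,\quad N\ge2, \tag{1}$$

where $f$ satisfies, with an unknown constant $L>0$, the condition

$$|f(y')-f(y'')|\le L\|y'-y''\|,\qquad y',y''\in P. \tag{2}$$

Throughout, $\|\cdot\|$ is the maximum norm. In particular, any two values of $f$ differ by at most $L$.

The nested scheme replaces (1) by a tree of univariate subproblems, which can be solved by the methods of Piyavskij [3] or Strongin [4, 5]. The classical version finishes a subproblem before using its result. The adaptive version of Gergel, Grishagin and Gergel [2] keeps all subproblems active and advances the most promising one (see also [6]). Grishagin, Israfilov and Sergeyev [1] proved convergence of the classical scheme with Piyavskij's method when its parameter $m$ exceeds the Lipschitz constant, and stated that the adaptive scheme inherits this property. In their experiments $m$ was $r$ times the largest observed divided difference, and the adaptive scheme was the most efficient method tested.

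We ask whether these conclusions extend, as the accuracy increases, to the adaptive scheme with an estimated parameter. The difficulty is that a divided difference may compare a nearly solved subproblem with a neighbour that has only just been created. The estimate then measures the error of the neighbour, and it can be arbitrarily large.

It has long been known that *underestimating* the Lipschitz constant can cause the global minimum to be missed [7]. The usual remedy is to increase $r$. The effect of bounded errors on the univariate methods is analysed in [4] and in [1, Theorem 1]. For a known constant, the number of trials needed on a given function is described in [8] for $N=1$ and in [9–11] for all $N$. These results do not cover the *overestimation* studied here, which increasing $r$ does not cure.

The description in [1] leaves open which subproblems contribute to an estimate, so we treat several readings. Our statements concern the algorithms defined in Section 2. We make no claim about particular software or about the convergence theorem of [2], whose setting may differ in these details.

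Section 3 proves nonconvergence for separate estimates. Section 4 gives lower bounds, and matching upper bounds for sharp minima, for a common estimate. Section 5 compares these bounds with the classical scheme and repairs the estimate. Section 6 concludes.

## 2. The adaptive nested scheme and its estimates

A *subproblem* of level $i$ has fixed coordinates $y_1,\dots,y_{i-1}$ and a finite set of *points* $y_i\in[0,1]$. The *root* has level 1 and the *leaves* have level $N$. Each point of a leaf is a *trial*, that is, an evaluation of $f$. Each point of any other subproblem carries a subproblem of the next level.

The *value* of a point or subproblem is the least value of $f$ among the trials subordinate to it. A new subproblem starts with the points 0 and 1, recursively, as in [1, (15)]. Thus the first trials are the vertices of $P$.

For an interval between adjacent points, let $\Delta$ be its length, $z$ the smaller of its two end values, and $d\ge0$ their difference. If its subproblem has parameter $m$, its characteristic is

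$$R=\frac{m\Delta-d}{2}-z\qquad\text{or}\qquad R=\frac{(m\Delta-d)^2}{4m\Delta}-z. \tag{3}$$

These are Piyavskij's characteristic and one quarter of Strongin's. One of them is fixed for the whole run, and all our results hold for both. An iteration consists of three steps.

*Step 1.* Compute the parameters and characteristics from the current values.

*Step 2.* Select an interval with the largest characteristic in the whole tree. Ties are broken arbitrarily.

*Step 3.* Split it at its midpoint shifted by $d/(2m)$ towards the end with the smaller value. Make the trial, or create the subproblem, belonging to the new point.

Following [1, (22)–(23)], for a subproblem $s$ put

$$M_s=\max\{d/\Delta:\ \text{intervals of } s\}. \tag{4}$$

Its parameter is $m=rM$ with $r>1$, or $m=1$ if $M=0$. Here $M$ is one of the following:

- the *separate* estimate $M_s$;
- the *level* estimate, the maximum of (4) over the level of $s$;
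- the *common* estimate, the maximum of (4) over the whole tree.

An estimate has *memory* if it is replaced by its largest value so far. In a leaf the values are exact, so $M_s$ never decreases and $M_s\le L$.

Put $\theta=(1-1/r)/2$ and $\kappa=\theta^2$. Since $d\le m\Delta/r$, both parts of a split interval have lengths in $[\theta\Delta,(1-\theta)\Delta]$, and

$$\kappa m\Delta\le R+z\le m\Delta/2. \tag{5}$$

In one subproblem at most $1/(\theta\lambda)$ intervals of length at least $\lambda$ are ever split. Indeed, they and their parts form a binary tree whose terminal intervals do not overlap and have length at least $\theta\lambda$.

Let $R_k,\Delta_k,z_k,m_k$ refer to the interval selected at iteration $k$. Let $z_k^*$ be the *record*, the least value found before that iteration. By (5), every interval present at iteration $k$ satisfies

$$\kappa m\Delta\le R_k+z\le m_k\Delta_k/2+z-z_k. \tag{6}$$

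Taking an interval with $z=z_k^*$ gives

$$z_k-z_k^*\le m_k\Delta_k/2. \tag{7}$$

The method *converges* if $z_k^*\to f^*$ when it is never stopped. For an accuracy $\varepsilon\in(0,1)$ it stops at the first iteration $k(\varepsilon)$ with $\Delta_k\le\varepsilon$. We denote by $K(\varepsilon)$ the number of trials made, and put $E(\varepsilon)=z^*_{k(\varepsilon)}-f^*$. Let $D(\varepsilon)$ be the largest distance from a point of $P$ to the nearest of these trials. Then

$$(2D(\varepsilon))^{-N}\le K(\varepsilon)\le\bigl(2+1/(\theta\varepsilon)\bigr)^N. \tag{8}$$

Applying the stopping rule only in the root delays the stop, so it preserves our lower bounds.

Finally, put $b=\min\{f(y):y_N\in\{0,1\}\}$. The letters $c,C$ denote positive constants independent of $\varepsilon$ and $k$.

## 3. Nonconvergence with separate estimates

In this section the estimates are separate, with or without memory. Leaves then have $m\le\bar m=\max\{1,rL\}$. We write $y=(u,x)$ with $x=y_N$ and identify a leaf with its vector $u$.

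**Example 1.** Let $q=N-1$, $r\ge2$ and

$$f(y)=\sum_{i<N}(y_i-0.49)^2+2q\,(y_N-0.49)^2 .$$

Then no trial is ever made in the interior of $P$, and the error never falls below $0.24$.

To see this, let $\sigma=(r-1)/2$ or $\sigma=(r-1)^2/(4r)$, according to the choice in (3). Every interval has $R\ge\sigma d-z$, with equality if $m\Delta=rd$. Initially $d=0.04q$ in the leaves and $d=0.02$ elsewhere, and the best vertex is the origin. So the leaf $u=0$ is split first, at $x=\theta\in[1/4,1/2)$, and its value falls to at most $0.3553q$.

An unsplit leaf has value at least $0.4802q$ and characteristic at most $0.04q\sigma-0.4802q$. While all leaves other than $u=0$ are unsplit, the first interval of the parent of that leaf has $d\ge0.1249q$ and $z\le0.3553q$. Its characteristic is larger, so no other leaf is ever split.

For $N=2$ all parameters in this run are at least $0.02r$. For large $r$ they therefore exceed any prescribed multiple of $L$, at every iteration.

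We now show that failure is typical. The first lemma says that the upper levels are forced into an almost uniform scan.

**Lemma 1.** *Let $z^*_{k_0}\le b-2J$ with $J>0$. Suppose that an interval of length $\delta$ is split in a non-leaf subproblem $s$ at an iteration $k\ge k_0$, and let $l$ be the next iteration at which a leaf is selected. Then at iteration $l$ all intervals of $s$ have length at most $(\bar m+L)\delta/(\kappa J)$.*

PROOF. If $z_k\ge b-J$, then $m_k\delta\ge2J$ by (7). By (6), already at iteration $k$ every interval of $s$ has $\kappa\Delta\le\delta/2+L\delta/(2J)$. This suffices because $2J\le L$.

Let $z_k<b-J$. All trials made at iterations $k,\dots,l-1$ have $y_N\in\{0,1\}$, so at iteration $l$ the new point still has value at least $b$. It lies within $\delta$ of a point with value below $b-J$. Hence $M_s\ge J/\delta$, and (6) gives $\kappa J\Delta/\delta\le\bar m/2+L$ for every interval of $s$. ∎

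Put $F(u)=\min_xf(u,x)$. This function is Lipschitz with constant $L$. The *defect* of a leaf $u$ is its value minus $F(u)$.

**Lemma 2.** *Let $f$ have a unique global minimizer $(u^*,x^*)$, with $0<x^*<1$. Suppose that the method converges and that the numbers of points in the leaves are unbounded. Let $s_k$ be a subproblem of level $N-1$ containing a record trial. Then, along a subsequence of iterations, the following quantities tend to zero: the largest interval length in $s_k$, the largest difference between defects of adjacent leaves of $s_k$, and the defect of the record leaf.*

PROOF. Choose a subsequence along which a leaf is selected and $\Delta_k\to0$. Let $I_k$ be an interval of $s_k$ adjacent to the record point, and let $\delta_k$ be its length. By (6),

$$\kappa rM_{s_k}\delta_k\le\bar m\Delta_k/2\to0. \tag{9}$$

One of the faces $y_{N-1}=0$, $y_{N-1}=1$ misses the minimizer, so $f\ge f^*+c$ on it. Hence $M_{s_k}\ge c/2$ for large $k$, and $\delta_k\to0$.

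Since $b>f^*$, Lemma 1 applies with some $k_0$ and $J$. For large $k$, the interval $I_k$ arose after iteration $k_0$ from an interval of length at most $\delta_k/\theta$. Thus all intervals of $s_k$ have $\Delta\le C\delta_k$. By (9) they also have $d\le CM_{s_k}\delta_k\to0$. Adjacent defects differ by at most $d+L\Delta$, and the record leaf has defect at most $z_k^*-f^*$. ∎

We need two more facts. First, put $n(\alpha)=\lceil\bar m/(\theta\alpha)\rceil$ for $\alpha>0$.

(∗) *A leaf whose current value is at least $f^*+\alpha$ has been split at most $n(\alpha)$ times since the record fell to $f^*+\alpha/2$.*

Indeed, by (7) each such split was made in an interval of length at least $\alpha/\bar m$.

Second, for a continuous function $h$ on $[0,1]$, let $X_n(h)$ be the set of points that can occur in a leaf with objective $h$ after at most $n$ splits of arbitrarily chosen intervals. This set is finite. It does not change if a constant is added to $h$, or if $h$ is altered outside $X_n(h)$. If $h(0)\ne h(1)$, the estimate stays above a positive constant near $h$. By induction, the points produced by any fixed sequence of choices then depend continuously on $h$ in the uniform norm.

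**Theorem 1.** *Let the estimates be separate and $r>1$. Let $f(u,x)=g(u)+h(x)$ satisfy (2) and have a unique global minimizer $(u^*,x^*)$. If no trial has last coordinate exactly $x^*$, the method does not converge.*

*In particular, for each $r>1$ there is a countable set $S$ such that the method does not converge on $\sum_i(y_i-y_i^*)^2$ whenever $y^*\in P$ and $y_N^*\notin S$.*

PROOF. Suppose that it converges. Since 0 and 1 occur as last coordinates, $0<x^*<1$. The defect of a leaf with at most $n$ splits belongs to the finite set of positive numbers

$$\{h(x)-h(x^*):x\in X_n(h),\ x\ne x^*\}. \tag{10}$$

The defect of the record leaf tends to zero. So the numbers of points in the leaves are unbounded, and Lemma 2 applies.

By (∗), for each $\alpha>0$ the leaves with value at least $f^*+\alpha$ have a bounded number of splits. By (10) this has two consequences. For each $\alpha$, only finitely many numbers greater than $\alpha$ ever occur as defects. Also, the end leaf of $s_k$ on a fixed face missing the minimizer has defect at least some $e>0$, independent of $k$.

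By Lemma 2, the defects along $s_k$ pass from $o(1)$ to at least $e$ in steps of size $o(1)$. So infinitely many numbers in $(e/2,e)$ occur as defects, a contradiction.

Now let $h(x)=(x-t)^2$ with $t\ne1/2$. The point that splits an interval $(v,v')$ is

$$\frac{v+v'}2\pm\frac{v'-v}{2r}\cdot\frac{v+v'-2t}{\tilde v+\tilde v'-2t},$$

where $(\tilde v,\tilde v')$ is a steepest interval. By induction, every point of a leaf is the value at $t$ of one of countably many rational functions. These depend only on $r$, and each is bounded as $t\to\infty$. None of them is the identity, so each has finitely many fixed points. Let $S$ consist of these fixed points and $1/2$. ∎

Let $\mathcal F_L$ be the set of functions satisfying (2). It is complete in the uniform metric. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 2.** *Let the estimates be separate and $r>1$. For a generic $f\in\mathcal F_L$ the method does not converge. Consequently, for a generic $f$ it fails for all rational $r>1$ at once.*

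PROOF. For each integer $j\ge1$ we construct a dense open set $U_j$.

*Model functions.* Take any $f_1\in\mathcal F_L$. Since additive constants do not affect the method, let its minimum be 0, attained at $(u^0,x^0)$. After an arbitrarily small change we may assume that its Lipschitz constant is less than some $\lambda<L$, and that $h_1=f_1(u^0,\cdot)$ has $h_1(0)\ne h_1(1)$.

Fix small $\eta\in(0,L-\lambda)$ and $\rho\in(0,1/6)$. Put $\alpha=\eta\rho/2$ and $n=\max\{j,n(\alpha)\}$. For small $t>0$ choose $x^1\in[0,1]$ with $|x^1-x^0|=t$, and set

$$f_2(y)=\min\{f_1(y)+\lambda t,\ \lambda\|y-(u^0,x^1)\|\},\qquad h=f_2(u^0,\cdot).$$

Then $|f_2-f_1|\le\lambda t$. Since $h_1(x)<\lambda|x-x^0|$ for $x\ne x^0$, for small $t$ we have $h=h_1+\lambda t$ on the finite set $X_n(h_1)$. Hence $X_n(h)=X_n(h_1)$, and $h>0=\min h$ on this set.

Let $\pi$ move each coordinate of $u$ towards that of $u^0$ by $3\rho$, stopping if it reaches it. Put

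$$f_0(u,x)=f_2(\pi u,x)+\eta\|u-u^0\|.$$

This function belongs to $\mathcal F_L$, has a unique minimizer, and can be made arbitrarily close to $f_1$. On $B=\{u:\|u-u^0\|\le3\rho\}$ it equals $h(x)+\eta\|u-u^0\|$.

*Neighbourhoods.* Put $e=\min\{\alpha,\min h(X_n(h))\}$ and $n'=\max\{n,n(e/4)\}$. Choose an open interval $W\subset(e/4,e/2)$ at a positive distance from the finite set $h(X_{n'}(h))$. By the continuity noted above, $f_0$ has an open neighbourhood $V$ in which every $f$ has these properties:

- (a) The set of global minimizers has diameter less than $1/j$, and $F(u)\ge f^*+\alpha$ whenever $\|u-u^0\|\ge\rho$.
- (b) A leaf $u\in B$ with at most $n$ splits has defect greater than $e/2$.
- (c) A leaf $u\in B$ with at most $n'$ splits has defect outside $W$.

Let $U_j$ be the union of all such sets $V$.

*Nonconvergence.* Let $f\in\bigcap_jU_j$, and suppose that the method converges. By (a), the minimizer is unique. By (a) and (b), for each $j$ the values of leaves with at most $j$ splits are bounded away from $f^*$. Thus $0<x^*<1$, the numbers of points in the leaves are unbounded, and Lemma 2 applies.

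Fix one set $V$ containing $f$. Call a leaf *old* if it was created before the record fell to $f^*+e/8$. There are finitely many old leaves.

For large $k$ in the subsequence of Lemma 2, the record leaf has $\|u-u^0\|<\rho$. Move from it along $s_k$ towards the end farther from $u^0$. As the interval lengths tend to zero, before leaving $B$ we meet a leaf that is not old and has $\|u-u^0\|\ge\rho$. By (a) and (∗) it has at most $n$ splits, so by (b) its defect exceeds $e/2$.

By Lemma 2, the number of leaves passed on the way whose defects lie in $W$ tends to infinity. One of them is therefore not old. Its value is at least $f^*+e/4$, so by (∗) it has at most $n'$ splits. This contradicts (c). ∎

## 4. The number of trials with a common estimate

With a common estimate, a large divided difference affects all subproblems at once. By (6), every interval at iteration $k$ satisfies

$$\kappa\Delta\le\Delta_k/2+L/m_k. \tag{11}$$

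If all intervals have length at most $H$ at some iteration $l\le k(\varepsilon)$, then $D(\varepsilon)\le H/2$. This follows by descending the tree and choosing the nearest point at each level.

We first check that the method is accurate for large $r$. Let $w$ be the difference between the largest and smallest values of $f$ at the vertices of $P$. If $w>0$, put $r^*=10NL/w$.

**Lemma 3.** *Let the estimate be common, $w>0$ and $r\ge r^*$. Then $z_k\le f^*+m_k\Delta_k/2$. At iteration $k$, a subproblem with exact minimum $\phi$ has value at most*

$$\phi+\frac L\kappa\Bigl(\Delta_k+\frac{2(\phi-f^*)}{m_k}\Bigr). \tag{12}$$

*In particular, $E(\varepsilon)\le L\varepsilon/\kappa$.*

PROOF. Along the path from the root to the worst vertex, the values increase by at least $w$ in $N$ steps. Each step is at most the corresponding $M_s$, so $M\ge w/N$. Since $r\ge20$, we have $\kappa>1/5$ and $\kappa m_k\ge2L$.

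Assume that $f^*=0$, and let $\hat y$ be an exact minimizer of the subproblem. Descend from the subproblem, taking at each level an interval containing $\hat y_i$ and one of its ends. This leads to a trial $y$, and all the intervals used have $z\le f(y)$. By (6),

$$\kappa m_k\|y-\hat y\|\le R_k+f(y)\le R_k+\phi+L\|y-\hat y\|.$$

Hence $\kappa m_k\|y-\hat y\|/2\le R_k+\phi$. For the root this gives $R_k\ge0$, and (5) yields the first assertion. In general, $R_k\le m_k\Delta_k/2$ gives $\|y-\hat y\|\le(\Delta_k+2\phi/m_k)/\kappa$, which proves (12). ∎

The next lemma is the main step towards the lower bound. While a new subproblem is inaccurate, it keeps $m$ large. Its own splits are then almost exact bisections, so it cannot become accurate by a lucky trial. Put $\varepsilon'=\varepsilon/(2\theta^3)$.

**Lemma 4.** *Let the estimate be common and $r>1$. Let an integer $n\ge0$ and numbers $\rho\in(0,1]$, $\beta>0$ be such that $f(y)\ge f^*+2\beta$ whenever $\operatorname{dist}(y_N,2^{-n}\mathbb Z)\le\rho$. If $L\varepsilon'\le\theta\beta\rho$ and $E(\varepsilon')\le\beta/2$, then*

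$$D(\varepsilon)\le(2^{-n}+4\rho)/(4\kappa).$$

PROOF. Since $2\beta\le L$, we have $\varepsilon<\varepsilon'<\rho$. By (11), it suffices to find an iteration $l\le k(\varepsilon)$ with

$$m_l\ge\beta/\varepsilon',\qquad\Delta_l\le2^{-n}+2\rho. \tag{13}$$

At the stop, by (6), a root interval adjacent to the record point has length at most $\varepsilon/(2\kappa)=\theta\varepsilon'$. So a root interval of length $\Delta_k\le\varepsilon'$ was split at some iteration $k$ with $k(\varepsilon')\le k<k(\varepsilon)$. If $m_k\ge\beta/\varepsilon'$, take $l=k$.

Otherwise (7) gives $z_k\le z_k^*+\beta/2\le f^*+\beta$. Let $v$ be the new root point, and let $l$ be the first iteration after $k$ with $\Delta_l\le2^{-n}+2\rho$. Clearly $l\le k(\varepsilon)$.

An interval has *generation* $j$ if it results from $j$ successive splits of $[0,1]$. Its length is then at most $(1-\theta)^j$. Put $\rho_j=\rho(1-(1-\theta)^j)$. We prove the following claim by induction over the iterations $k+1,\dots,l$.

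*Every interval of a leaf subordinate to $v$ has generation $j\le n$, and its ends are within $\rho_j$ of the ends of some interval $[i2^{-j},(i+1)2^{-j}]$.*

The claim holds for newly created leaves. Whenever it holds, $v$ has value at least $f^*+2\beta$. Since $v$ is within $\varepsilon'$ of a root point with value at most $f^*+\beta$, the parameter then satisfies $m\ge\beta/\varepsilon'$.

Suppose that one of these leaf intervals is split before iteration $l$. Its length exceeds $2^{-n}+2\rho$, so its generation is $j<n$. The new point differs from its midpoint by at most

$$\frac{L(1-\theta)^j}{2m}\le\theta\rho(1-\theta)^j=\rho_{j+1}-\rho_j .$$

The claim is therefore preserved. At iteration $l$ it gives (13). ∎

**Theorem 3.** *Let the estimate be common and $r>1$.*

*(i) If no global minimizer has a dyadic rational last coordinate and the method converges, then its trials are dense in $P$.*

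*(ii) Suppose that for some $x^*\in(0,1)$, $a>0$, $p\ge1$ and $\nu\ge1$,*

$$f(y)-f^*\ge a|y_N-x^*|^p\quad(y\in P),\qquad\operatorname{dist}(x^*,2^{-n}\mathbb Z)\ge a2^{-\nu n}\quad(n\ge0). \tag{14}$$

*Then, for small $\varepsilon$,*

$$D(\varepsilon)\le C\bigl(\varepsilon^{1/(p+1)}+E(\varepsilon')^{1/p}\bigr)^{1/\nu}. \tag{15}$$

*(iii) If (14) holds, $w>0$ and $r\ge r^*$, then $K(\varepsilon)\ge c\,\varepsilon^{-N/(\nu(p+1))}$.*

For suitable $a$, the second condition in (14) holds with $\nu=1$ for every non-dyadic rational $x^*$. By the Borel–Cantelli lemma, it holds with any $\nu>1$ for almost every $x^*$.

PROOF. (i) For each $n$, compactness provides $\rho\le2^{-n}$ and $\beta>0$ as in Lemma 4. The other hypotheses of that lemma hold for small $\varepsilon$. Hence $D(\varepsilon)\to0$.

(ii) Put $\rho=C_0(\varepsilon^{1/(p+1)}+E(\varepsilon')^{1/p})$ and $\beta=a\rho^p/2$. For a large constant $C_0$ we have $L\varepsilon'\le\theta\beta\rho$ and $E(\varepsilon')\le\beta/2$.

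If $2\rho>a$, then (15) follows from $D\le1$. Otherwise take the largest $n$ with $a2^{-\nu n}\ge2\rho$. Every number within $\rho$ of $2^{-n}\mathbb Z$ is at distance at least $\rho$ from $x^*$, so Lemma 4 applies. Since $2^{-n}\le2(2\rho/a)^{1/\nu}$, it gives (15).

(iii) Combine (15), Lemma 3 and (8). ∎

For $p=\nu=1$ the exponent cannot be improved. We call the minimum *sharp* if, for some $y^*\in P$ and $a>0$,

$$f(y)-f^*\ge a\|y-y^*\|,\qquad y\in P. \tag{16}$$

We count splits scale by scale, a standard device (see [9, 11, 12]). Put $\lambda_j=(1-\theta)^j$. Suppose that (16) holds, and that every interval split before the stop with $\Delta_k\in(\lambda_{j+1},\lambda_j]$ has $z_k-f^*\le A_j\Delta_k$. Within one subproblem of level $i$ these intervals do not overlap, and they lie within $(1+A_j/a)\lambda_j$ of $y_i^*$. There are thus at most $4(1+A_j/a)$ of them, and

$$K(\varepsilon)\le\Bigl(2+4\sum_{j:\ \lambda_j>\varepsilon}(1+A_j/a)\Bigr)^N. \tag{17}$$

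**Theorem 4.** *Let the estimate be common and without memory, $w>0$ and $r\ge r^*$. If (16) holds, then $K(\varepsilon)\le C\varepsilon^{-N/2}$. If, in addition, $y_N^*$ is a non-dyadic rational, then*

$$c\,\varepsilon^{-N/2}\le K(\varepsilon)\le C\varepsilon^{-N/2}.$$

PROOF. The lower bound is Theorem 3(iii). For the upper bound let $f^*=0$, and let $A$ be the largest of $L$ and the ratios $z_k/\Delta_k$ with $k<k(\varepsilon)$.

Fix $k<k(\varepsilon)$ and a non-leaf interval of length $\delta$. Then $\delta\ge\theta\varepsilon$. The exact minima of the subproblems at its ends are at most $2A\delta/\theta$. This is clear if $\delta=1$. Otherwise the interval is part of a previously split interval of length at most $\delta/\theta$, and the bound follows from the definition of $A$ and from (2).

These two exact minima differ by at most $L\delta$. Therefore (12) gives

$$\frac d\delta\le L+\frac L{\kappa\theta}\Bigl(\frac{\Delta_k}\varepsilon+\frac{4A}{m_k}\Bigr).$$

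Leaf intervals satisfy this bound too. Since $\Delta_k>\varepsilon$, we obtain $m_k\le C(\Delta_k/\varepsilon+A/m_k)$, and hence $m_k\le C(\Delta_k/\varepsilon+\sqrt A)$. By Lemma 3 and $z_k\le L$,

$$\frac{z_k}{\Delta_k}\le\min\Bigl\{\frac L{\Delta_k},\frac{m_k}2\Bigr\}\le C\Bigl(\min\Bigl\{\frac1{\Delta_k},\frac{\Delta_k}\varepsilon\Bigr\}+\sqrt A\Bigr).$$

Maximizing over $k$ gives $A\le C(\varepsilon^{-1/2}+\sqrt A)$, so $A\le C\varepsilon^{-1/2}$. We may thus take

$$A_j=C\bigl(\min\{1/\lambda_j,\lambda_j/\varepsilon\}+\varepsilon^{-1/4}\bigr)$$

in (17). The minima form two geometric progressions with sum $O(\varepsilon^{-1/2})$, and there are $O(\ln(1/\varepsilon))$ terms. ∎

With memory the loss is greater, and no growth or arithmetic condition is needed.

**Theorem 5.** *Let the estimates have memory and $r>1$. Suppose that the record falls below $b$ at some iteration, as it does in every convergent run with $f^*<b$.*

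*(i) For the common estimate, $D(\varepsilon)\le C\varepsilon$ and $c\,\varepsilon^{-N}\le K(\varepsilon)\le C\varepsilon^{-N}$.*

*(ii) For separate or level estimates, the number of points in a leaf is bounded uniformly over all leaves and iterations.*

PROOF. Let $z^*_{k_0}\le b-2J$ with $J>0$. Suppose that a root interval of length $\delta$ is split at an iteration $k\ge k_0$. If $z_k\ge b-J$, then the root has $M_s>0$, and $m_k\ge2J/\delta$ by (7). Otherwise the new point has value at least $b$, so the root has $M_s\ge J/\delta$ at the next iteration. In both cases memory keeps the root parameter at least $J/\delta$, and the two new intervals have $m\Delta\ge\theta J$ from then on.

Only finitely many root intervals arise before iteration $k_0$, and the root parameter is bounded away from zero. Hence all root intervals have $m\Delta\ge c$ at all times. Applying (6) to a root interval with $z=z_k^*$ gives

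$$m_k\Delta_k\ge2\kappa c\qquad\text{for all }k.$$

In case (i), $m_k\ge2\kappa c/\varepsilon$ at the stop, and the assertion follows from (11) and (8). In case (ii), leaves have $m\le\bar m$, so no leaf interval shorter than $2\kappa c/\bar m$ is ever split. ∎

## 5. Comparison with the classical scheme and a modified estimate

The classical scheme has none of these difficulties on the simplest examples. Let it use separate estimates, one accuracy $\varepsilon$ at all levels, and the leftmost interval in case of a tie.

Consider first a univariate run on a strictly unimodal function. The minimizer lies in an interval adjacent to a record point, and by (6) this interval has length at most $\Delta_k/(2\kappa)$. So the error at iteration $k$ is $O(\Delta_k)$. If $f$ is a sum of such functions of the individual coordinates, induction from the last level shows that every subproblem repeats a univariate run, up to an additive constant. The classical scheme therefore has error $O(\varepsilon)$, for every $r>1$, on the paraboloids of Theorem 1 and in Example 1.

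Now take

$$f(y)=\sum_{i=1}^N|y_i-1/3|.$$

In each univariate run, (7) and the bound on the error give $z_k-\min h\le C\Delta_k$, where $h$ is the objective of that run. By the count leading to (17), the classical scheme makes $O(\ln^N(1/\varepsilon))$ trials. Here $L=N$ and $w=N/3$, so $r^*=30N$. For $r\ge30N$, the adaptive scheme with a common estimate makes order $\varepsilon^{-N/2}$ trials without memory and order $\varepsilon^{-N}$ trials with memory.

The loss can be removed by two changes.

1. In (4), divide $d$ by $\|y'-y''\|$ instead of $\Delta$, where $y'$ and $y''$ are trials at which the two end values are attained. Use the common estimate with memory formed from these quotients.
2. In (3) and in Step 3, replace $d$ by $\min\{d,m\Delta/r\}$.

**Theorem 6.** *Let $w>0$ and $r\ge r^*$. The modified method has $E(\varepsilon)\le L\varepsilon/\kappa$. If (16) holds, then $K(\varepsilon)=O(\ln^N(1/\varepsilon))$ as $\varepsilon\to0$.*

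PROOF. The second change preserves (5) and the bounds on the lengths of the parts of a split interval. By (2), $m\le rL$. Initially $\|y'-y''\|=\Delta=1$ for all intervals, so $M\ge w/N$ as in Lemma 3, and memory preserves this bound.

The rest of the proof of Lemma 3 uses only (5) and $\kappa m\ge2L$. It gives the bound on $E(\varepsilon)$, as well as $z_k-f^*\le rL\Delta_k/2$. Now apply (17) with $A_j=rL/2$. ∎

## 6. Conclusion

With end-point initialization, the standard estimate of the Lipschitz constant does not transfer from the classical nested scheme to the adaptive one without loss. Separate estimates make nonconvergence generic for every fixed $r$. A common estimate is accurate for large $r$ when $w>0$, but under the hypotheses of Theorems 4 and 5 it costs order $\varepsilon^{-N/2}$ trials without memory and $\varepsilon^{-N}$ with memory. Under the hypotheses of Theorem 6, dividing by the true distance between trials restores a polylogarithmic bound.

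These statements are asymptotic, apart from Example 1, and do not contradict the finite-accuracy experiments of [1]. We have not proved a matching upper bound in Theorem 3 for $p>1$. We have also not settled convergence for level estimates, or the behaviour of schemes that start a new subproblem from the results of its neighbours.
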